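# Memory Requirements for Resilient Leader-Follower Consensus in Time-Varying Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sliding-window algorithms let followers track a set of leaders despite adversaries when the network is robust only in the union over $T+1$ consecutive steps. They do so by storing past messages. This paper determines how much must be stored. Suppose that every such union is strongly $r$-robust with respect to the leaders, and that each follower hears from at most $F$ adversaries per window. Fix $F,T\ge1$ and $r\ge2F+1$. For a constant binary reference and $n$ agents, $\Theta(n^k)$ states per follower are necessary and sufficient for deterministic protocols in the worst case, where $k=\max\{0,F-\lfloor(r-2F-1)/T\rfloor\}$. The lower bound holds even when the followers share a clock and know the leaders. For real references, an algorithm that retains $k$ messages between steps converges exponentially. We also give bounds for weaker adversaries and for randomized followers.

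## I. Introduction

Resilient consensus algorithms are attractive for small devices because they are simple. Under the Weighted Mean-Subsequence-Reduced (W-MSR) algorithm [1], an agent discards extreme values, averages the rest, and remembers only its own state. This requires many neighbors to be heard at once. The sliding-window variant SW-MSR [2] removes that requirement by storing the latest message from every neighbor heard during a window.

Usevitch and Panagou [3] applied SW-MSR to leader-follower consensus. They introduced *strong $(T,t_0,r)$-robustness* and used $r=2F+1$ to obtain tracking of an arbitrary reference. Their approach exchanges instantaneous connectivity for memory. It is therefore natural to ask how much memory any algorithm needs under this condition, and whether extra robustness can replace it.

Related work takes one of two approaches. The algorithms of [4], [5] use only messages from the current step, and need enough information to arrive simultaneously. Others accumulate messages over time, including the resilient observer of [6] and the dynamic version [7] of certified propagation [8], which waits for $F+1$ distinct senders. Memory lower bounds are known for fault-free anonymous dynamic networks [9], [10]. We know of none for resilient leader-follower consensus.

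The closest techniques are the fooling arguments for counting distinct elements in a data stream [11], [12], and our lower bounds build on that idea. Those results concern one machine that answers at the end of a finite input. Here the followers cooperate, have unlimited time, and may err finitely often.

For fixed $F,T\ge1$ and $r\ge2F+1$, and with $k$ as in the abstract, the contributions are the following.

- We give an MSR-type algorithm that tracks any constant real reference while retaining $k$ messages, provided each follower hears at most $F$ adversaries per window.
- In the same model, we show that the deterministic memory requirement for a constant binary reference is $\Theta(n^k)$ states. Thus every $T$ additional units of robustness save exactly one stored identifier, until none is left.
- With only $F$ adversaries in total, we show that a sole time-invariant follower still needs $\Omega(n^k)$ states, whereas a clock allows memory to be exchanged for time.
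- For $k\ge1$ and graph sequences fixed in advance, we show that the worst-case requirement for almost sure tracking by time-invariant randomized followers is $\Theta(\log n)$ states.

Sections II and III give the notation and the problem. Section IV presents the algorithms and Section V the matching lower bound. Section VI treats weaker adversaries, Section VII gives an example, and Section VIII concludes.

## II. Notation

The agents $\mathcal V=\{1,\dots,n\}$ communicate over digraphs $\mathcal D[t]$, $t=0,1,\dots$. The in-neighbors of $i$ at time $t$ form the set $\mathcal V_i[t]$, and we say that $i$ *hears* them. A *window* is a set of $T+1$ consecutive steps. *Block* $p\ge0$ is the window starting at time $p(T+1)$. Constants in asymptotic notation may depend on $F$, $T$ and $r$.

## III. Problem Formulation

The agents are divided into leaders $\mathcal L$ and followers $S_f$, with $N=|S_f|$. An unknown set $\mathcal A\subset\mathcal V$ of *misbehaving* agents may send arbitrary values. The other agents are *normal*. Normal leaders send the reference $c$, and a normal follower $i$ sends its estimate $x_i[t]$. At time $t$, follower $i$ receives
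$$I_i[t]=\{(j,x_j^i[t]):j\in\mathcal V_i[t]\},$$
where $x_j^i[t]$ is the value that $j$ sends to $i$.

### A. Robustness and Adversary Models

**Definition 1** ([3], [13]). A digraph is *strongly $r$-robust* with respect to $\mathcal L$ if every nonempty $C\subseteq S_f$ has a member with at least $r$ in-neighbors outside $C$. The sequence $\mathcal D[t]$ is *strongly $(T,0,r)$-robust* if its union over every window has this property.

**Definition 2.** The set $\mathcal A$ is *$F$-total* if $|\mathcal A|\le F$. It is *window $F$-local* if each normal follower hears at most $F$ distinct members of $\mathcal A$ in each window.

A *scenario* consists of the reference, the graph sequence, the set $\mathcal A$, and its behavior. It is *admissible* if the sequence is strongly $(T,0,r)$-robust and $\mathcal A$ is window $F$-local.

**Remark 1.** In [3], $F$-locality is defined step by step, although the proof of Lemma 1 there invokes $|\mathcal A|\le F$. The stepwise condition alone does not suffice. Let one follower hear $T+1$ disjoint groups of $2F$ leaders in rotation, with half of each group sending $0$ and half sending $1$. This sequence is strongly $(T,0,2F(T+1))$-robust. The senders of $0$ and the senders of $1$ both form stepwise $F$-local sets, so no algorithm can identify the reference. We therefore use Definition 2.

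### B. Finite-Memory Protocols

**Definition 3.** A *protocol* gives each follower $i$ a finite state set $Q_i$, an initial state, and rules
$$q_i[t+1]=\delta_i(t,q_i[t],I_i[t]),\qquad x_i[t]=g_i(t,q_i[t])\in\mathbb R .$$
These may depend on $n,F,T,r$ and $\mathcal L$. The protocol is *time-invariant* if the rules do not depend on $t$. It *tracks* if $x_i[t]\to c$ for every normal follower in every admissible scenario with $c\in\{0,1\}$.

Only information carried between steps is counted. Computation within a step is free.

**Problem 1.** Determine how many states per follower are needed for tracking.

Throughout, $F,T\ge1$, $r\ge2F+1$, and
$$k=\max\left\{0,\;F-\left\lfloor\frac{r-2F-1}{T}\right\rfloor\right\}.$$
This definition gives
$$r>2F+T(F-k),\tag{1}$$
$$r\le2F+T(F-k+1)\quad\text{if }k\ge1.\tag{2}$$

## IV. Resilient Tracking with $k$ Stored Messages

The following procedure is run over one block. Its parameters are integers $0\le h\le f$.

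> **Procedure SCAN$(f,h)$.** Start with an empty buffer. At each step:
> 1. Merge the buffer and the current messages into a list $W$, keeping only the largest value from each sender.
> 2. If $|W|>f$, *report* the $(f+1)$-th largest value in $W$.
> 3. Replace the buffer by the $\min(h,|W|)$ entries of $W$ with the largest values.

**Lemma 1.** *(a) If SCAN$(f,h)$ reports $z$, then at least $f+1$ distinct agents sent values $\ge z$ during the block. (b) If more than $f+T(f-h)$ distinct agents send values $\ge z$ during the block, then some value $\ge z$ is reported.*

*Proof.* Part (a) is immediate. For (b), call an entry *high* if its value is at least $z$, and suppose that no high value is reported. Then every list $W$ has at most $f$ high entries. High entries are retained first, so step 3 deletes at most $f-h$ of them. Each sender of a high value either has a high entry in the last list or lost one during the first $T$ steps. There are thus at most $f+T(f-h)$ such senders. ∎

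Definitions 1 and 2, together with (1), give the following property of admissible scenarios.

**(P)** *For every block and every nonempty set $C$ of normal followers, some member of $C$ hears more than $F+T(F-k)$ normal agents outside $C$ during the block.*

> **Algorithm 1.** Follower $i$ holds $x_i$ fixed during each block.
> 1. In an even block it runs SCAN$(F,k)$, and keeps the maximum $y_i$ of $x_i$ and all reported values.
> 2. In an odd block it does the same with the order of the reals reversed.
> 3. At the end of the block it replaces $x_i$ by $(x_i+y_i)/2$.

A follower stores $x_i$, $y_i$, a counter modulo $2(T+1)$, and at most $k$ messages. Let $V[t]$ be the difference between the largest and smallest values of normal agents, leaders included.

**Theorem 1.** *Consider an admissible scenario with any $c\in\mathbb R$ and any initial estimates. Under Algorithm 1, for every multiple $t$ of $2(T+1)$,*
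$$V[t+2N(T+1)]\le(1-4^{-N})V[t].$$

*Proof.* Let $[\ell,u]$ be the range of the normal values at time $t$. By Lemma 1(a), a value reported in an even block is at most some normal agent's value. In an odd block it is at least some normal agent's value. By induction, $x_i$ and $y_i$ remain in $[\ell,u]$. Consequently, one block reduces each of the margins $x_i-\ell$ and $u-x_i$ by at most half.

Let $X_s$ be the set of normal agents with $x_i-\ell\ge4^{-s}(c-\ell)$ after $2s$ further blocks. It contains the normal leaders, and $X_s\subseteq X_{s+1}$. Suppose that some normal follower lies outside $X_s$. By (P) and Lemma 1(b), one such follower obtains $y_i-\ell\ge4^{-s}(c-\ell)$ in the next even block. Its margin is at least half of this bound after that block and at least a quarter after the following one, so it joins $X_{s+1}$. Hence $X_N$ contains all normal agents.

Now consider the normal agents with $u-x_i\ge4^{-s}(u-c)$ after $2s$ blocks. They keep half of this margin through the next even block. In the following odd block, (P) and Lemma 1(b) give a quarter of it to one more follower, if any remains. After $2N$ blocks, all normal values therefore lie in
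$$[\,\ell+4^{-N}(c-\ell),\;u-4^{-N}(u-c)\,].$$
This interval has length $(1-4^{-N})V[t]$. ∎

Since the initial estimates are arbitrary, convergence resumes after any change of the reference. For a constant binary reference, combining SCAN with the acceptance rule of [8] gives a finite-state protocol.

**Theorem 2.** *There is a time-invariant protocol, independent of $\mathcal L$, with at most*
$$2+2(T+1)\sum_{j=0}^k\binom nj$$
*states per follower, under which every normal follower outputs $c\in\{0,1\}$ from time $2N(T+1)$ onward in every admissible scenario.*

*Proof.* An undecided follower outputs $1/2$. In block $p$ it runs SCAN$(F,k)$ on the messages equal to $p\bmod2$. Upon a report, it decides on that bit and outputs it forever. Its state is either a decision, or a counter and at most $k$ identifiers.

By Lemma 1(a), a reported bit was sent by a normal agent. By induction, every decision equals $c$. By (P) and Lemma 1(b), each block that tests $c$ produces a new decision until all normal followers have decided. ∎

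## V. A Matching Lower Bound

Assume $k\ge1$ in Sections V and VI. For an integer $m\ge1$, put
$$d=F-k+1,\qquad\theta=\binom FkT^km^{F-k},\qquad\Gamma=\frac{m^F}{\theta}=\frac{m^k}{\binom FkT^k}.$$

Take $2F$ disjoint groups $G_{c,s}$ of $m$ agents each, where $c\in\{0,1\}$ and $1\le s\le F$. A *$c$-committee* consists of one agent from each of $G_{c,1},\dots,G_{c,F}$. There are $m^F$ committees of each kind. We write $a$ for $0$-committees and $b$ for $1$-committees.

**Definition 4.** A finite or infinite word of committees of one kind is *diverse* if, for $0\le j\le T$, every $j+1$ consecutive letters together contain at least $F+jd$ agents.

Suppose that during a window a follower hears a diverse word of one kind and a fixed committee of the other kind. By (2), it hears at least $2F+Td\ge r$ agents. The fixed committee may consist entirely of adversaries. We show that a follower with few states cannot tell which side is fixed.

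**Lemma 2.** *If $w$ is diverse, then $aw$ is diverse for all but at most $\theta$ committees $a$. If $w$ is also finite, the same holds for $wa$.*

*Proof.* Let $U$ be the union of the first $T$ letters of $w$, or of all its letters if there are fewer. If $|a\cap U|\le k-1$, then $a$ adds at least $d$ agents to every prefix of length at most $T$, so $aw$ is diverse. The set $U$ has at most $T$ members in each group. Hence at most $\binom FkT^km^{F-k}$ committees have $|a\cap U|\ge k$. The other case is symmetric. ∎

Consider a deterministic automaton, possibly infinite, that reads committees of one kind. Call a state $q$ *accessible* if, for every diverse word $w$, some finite word $u$ leads from the initial state to $q$ with $uw$ diverse. The initial state is accessible.

**Lemma 3.** *For each inaccessible state $q$, there are at most $\theta$ committees $a$ such that $q$ is the first inaccessible state visited on the input $aaa\cdots$.*

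*Proof.* Each such $a$ leads to $q$ from an accessible state $q_a$. Suppose that there are more than $\theta$ of them, and let $w$ be diverse. By Lemma 2, $aw$ is diverse for one of them. Some $u$ then leads to $q_a$ with $uaw$ diverse, and $ua$ leads to $q$. Thus $q$ is accessible, a contradiction. ∎

**Lemma 4.** *Let a deterministic, possibly time-varying automaton with $M$ states read pairs $(a,b)$. If $\tau\ge1$ and $2\tau M<\Gamma$, there are inputs*
$$(a_1,b),\dots,(a_\tau,b)\qquad\text{and}\qquad(a,b_1),\dots,(a,b_\tau)$$
*that lead to the same state, with $a_1\cdots a_\tau$ and $b_1\cdots b_\tau$ diverse.*

*Proof.* Include the time in the state, and let $q_{ab}$ be the state after $\tau$ repetitions of $(a,b)$. Fix $b$, and regard the automaton as reading only the first coordinate. There are $\tau M$ states with times $1,\dots,\tau$. By Lemma 3, $q_{ab}$ is inaccessible for at most $\tau M\theta<m^F/2$ committees $a$.

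Hence, for more than half of all pairs $(a,b)$, an input of the first form reaches $q_{ab}$. By symmetry, the same holds for the second form. Some pair has both properties. ∎

Lemma 4 confuses one follower for a bounded time. To make the confusion permanent, we let teams of followers take turns supplying the robustness of the network. Each team speaks only when its states are the same for both references.

**Theorem 3.** *Let $k\ge1$, $|\mathcal L|=r$, and $m=\lfloor(n-2(T+1)r)/(2F)\rfloor\ge1$. Suppose that at least $(2T+1)r$ followers each have fewer than*
$$\frac{\Gamma}{2(T+1)}=\frac{m^k}{2(T+1)\binom FkT^k}$$
*states. Then, whatever the memory of the others, there is an admissible scenario in which some normal follower $v$ has $\limsup_{t\to\infty}|x_v[t]-c|\ge1/2$.*

*Proof.* Choose $(2T+1)r$ such followers and call them *targets*. Call the other followers *relays*, and choose the groups $G_{c,s}$ among them. We construct scenarios $0$ and $1$, numbered by their references.

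*Relays.* At every step, each relay hears all the leaders and nobody else. A normal relay $j$ therefore sends a sequence $z_j^c[t]$ that depends only on the reference. In scenario $c$, the misbehaving agents are the members of the groups $G_{1-c,s}$, and they send $z_j^{1-c}[t]$. Each group member thus sends the same values in both scenarios.

*Targets.* Divide the targets into teams $Z_0,\dots,Z_{2T}$ of size $r$, with indices read modulo $2T+1$. At time $t$, the members of $Z_t$ *broadcast* to all targets outside $Z_t$. Each of them also begins a *shift* occupying steps $t,\dots,t+T$.

During a shift, a target additionally hears one committee of each kind per step. These committees follow the first form in Lemma 4 in scenario $0$ and the second form in scenario $1$, with $\tau=T+1$. They are chosen afresh for each target and shift. There are no other edges.

*Admissibility.* In a shift, a target hears exactly $F$ misbehaving agents. Its shifts are separated by $T$ steps, so no window meets two of them. Hence $\mathcal A$ is window $F$-local.

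Now take the window starting at $t$ and a nonempty set $C\subseteq S_f$.

- If $C$ contains a relay, that relay hears the $r$ leaders.
- If $C$ contains no relay but contains a member of $Z_t$, that member hears at least $2F+Td\ge r$ relays.
- Otherwise, every member of $C$ hears the $r$ members of $Z_t$.

In each case these in-neighbors lie outside $C$. Both scenarios are therefore admissible.

*Choice of committees.* We fix the shifts in order of their starting times. Just before fixing those that start at $t$, we maintain two properties:

1. Each shift already fixed ends in the same state in both scenarios.
2. For all $s\le t+T$, the states of $Z_s$ at time $s$ are already determined and agree in both scenarios.

For $t=0$, property 2 follows by induction on $s$, since before time $s\le T$ the team $Z_s$ has heard only earlier broadcasts.

Assume both properties for $t$, and let $v\in Z_t$. Its state at time $t$, the broadcasts during its shift, and the values sent by all group members are determined and common to both scenarios. During the shift, $v$ is thus one and the same time-varying automaton reading pairs of committees. Lemma 4 supplies committees that preserve property 1.

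The previous shift of $Z_{t+T+1}$, if there was one, began at $t-T$ and ended in common states. Since that shift, or since time $0$, the team has heard only broadcasts made at times up to $t+T$. These agree in both scenarios, which gives property 2 for $t+1$.

Each target therefore has the same estimate in both scenarios at infinitely many times. At each such time, its error is at least $1/2$ in one of them. ∎

**Corollary 1.** *For fixed $F,T,r$, the least $M$ such that every leader set admits a tracking protocol with at most $M$ states per follower is $\Theta(n^k)$.*

*Proof.* Combine Theorems 2 and 3. For $k=0$ the lower bound is trivial. ∎

**Remark 2.** A follower that stores $k-1$ identifiers and a bounded number of fixed-precision values has $O(n^{k-1})$ states. In this sense the buffer in Algorithm 1 cannot be shortened. Nothing is claimed for infinite-precision registers, which can encode arbitrary lists.

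## VI. Adversarial Implications

The attack in Theorem 3 replaces the adversaries near a target from shift to shift, and it predicts the targets' states. We now remove each of these abilities in turn. In this section, $m=\lfloor(n-1)/(2F)\rfloor\ge1$.

The lower bounds use a sole follower $v$, with the groups chosen among the $n-1$ leaders. On input $(a,b)$, it receives $0$ from the members of $a$ and $1$ from the members of $b$. If $a_0a_1\cdots$ is diverse, the inputs $(a_t,b)$ form an admissible scenario with $c=0$ and the $F$-total set $\mathcal A=b$. The case $c=1$ is symmetric.

### A. A Fixed Set of $F$ Adversaries

**Theorem 4.** *Let $k\ge1$, and consider only admissible scenarios with $c\in\{0,1\}$ and $F$-total $\mathcal A$.*

*(a) A sole time-invariant follower that tracks has at least $\Gamma/(18T)$ states.*

*(b) If a sole follower with $M$ states guarantees $|x_v[\tau]-c|<1/2$ at a given time $\tau\ge1$, then $M\tau\ge\Gamma/2$.*

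*(c) For every leader set and every integer $0\le j\le k$, a time-varying protocol with $O(n^j)$ states per follower outputs $c$ from time $N(T+1)\binom n{k-j}$ onward.*

For a sole follower, (b) and (c) match up to constant factors at each of these memory sizes.

*Proof.* (a) Suppose that $v$ has $M<\Gamma/(18T)$ states. The constant input $(a,b)$ drives it into a cycle of states. Choose a state $q_{ab}$ on this cycle.

Fix $b$. Discard every $a$ whose trajectory contains an inaccessible state. By Lemma 3, this removes at most $M\theta$ committees. Next, whenever a state lies on the cycles of at least one but fewer than $8T\theta$ remaining committees, discard those committees. Each state triggers this at most once. In total, at most $(8T+1)M\theta<m^F/2$ committees are discarded.

The cycles of the remaining committees satisfy the hypothesis of Lemma 6 in the Appendix. For each remaining $a$, some infinite diverse word $w$, read from $q_{ab}$, therefore returns to $q_{ab}$ infinitely often. Accessibility gives a word $u$ leading to $q_{ab}$ with $uw$ diverse. Thus $q_{ab}$ recurs in an admissible scenario with $c=0$, and tracking forces $g_v(q_{ab})=0$.

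This holds for more than half of all pairs $(a,b)$. By symmetry, $g_v(q_{ab})=1$ for more than half of them, a contradiction.

(b) If $2M\tau<\Gamma$, Lemma 4 gives two inputs that lead to the same estimate at time $\tau$. Since $\theta<m^F$, Lemma 2 extends them to admissible scenarios with references $0$ and $1$. The guarantee fails in one of them.

(c) Put $f=F-k+j$. The clock enumerates the sets $H\subseteq\mathcal V$ of size $k-j$ and devotes a *trial* of $N$ blocks to each. A follower begins each trial with output $0$. In each block it runs SCAN$(f,j)$ on the messages equal to $1$ from senders outside $H$. After a report, it outputs $1$ for the rest of the trial. After the last trial, it permanently outputs $1$ if every trial produced a report, and $0$ otherwise. This uses two bits and at most $j$ identifiers.

Suppose that $c=1$. By (P), in each block some normal follower without a report, if any remains, hears $1$ from more than
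$$F+T(F-k)-(k-j)=f+T(f-j)$$
agents outside $H$. By Lemma 1(b), every normal follower obtains a report in every trial.

Suppose that $c=0$. Some $H$ satisfies $|\mathcal A\setminus H|\le f$. By Lemma 1(a), no normal follower can be the first to obtain a report in that trial. ∎

For the value of $r$ used in [3], the bounds are also informative when $F$ grows with $n$.

**Corollary 2.** *Let $r=2F+1<n$. In the worst case over leader sets, the least number $M$ of states needed by a time-invariant tracking protocol satisfies*
$$\frac1{18}\left(\frac n{4F}\right)^F\le M\le2(T+2)\left(\frac{en}F\right)^F .$$

*Proof.* Here $k=F$, and the upper bound follows from Theorem 2. An $F$-total scenario that is admissible for $T=1$ is admissible for every $T$. Apply Theorem 4(a) with $T=1$, and use $m\ge n/(4F)$. ∎

### B. Graph Sequences Fixed in Advance

A *randomized* protocol draws each next state, using fresh private randomness, from a distribution determined by the current state and input. We require convergence with probability one in every admissible scenario, with the graph sequence and $\mathcal A$ fixed in advance.

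**Theorem 5.** *Let $k\ge1$. For time-invariant randomized protocols, $O(\log n)$ states per follower suffice for every leader set. A sole follower needs at least $(k-o(1))\log_2n$ states, even if $\mathcal A$ is $F$-total.*

*Proof.* The upper bound uses color-coding [14]. A random map $\mathcal V\to\{0,\dots,F\}$ is injective on a given set of $F+1$ agents with probability greater than $e^{-(F+1)}$. By a union bound, some family $\Phi$ of $\lceil e^{F+1}(F+1)\ln n\rceil$ maps contains an injective map for every such set.

Modify the protocol of Theorem 2 as follows. In each block, a follower draws a uniform member of $\Phi$ and records the colors of the agents that send the tested bit. It decides once it has seen all $F+1$ colors. This uses $O(|\Phi|)$ states. A decision still requires $F+1$ distinct senders, so it is correct. By (P), while an undecided normal follower remains, each block that tests $c$ produces a decision with conditional probability at least $1/|\Phi|$. All normal followers therefore decide almost surely.

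For the lower bound, let $v$ have $M$ states, and let $P_{ab}$ be its transition matrix on input $(a,b)$. Choose a closed communicating class $R_{ab}$ of $P_{ab}$ that is reachable from the initial state, and a state $q_{ab}\in R_{ab}$.

Fix $b$. Call $a$ *typical* if, whenever $P_{ab}(q,q')>0$, more than $\theta$ committees $a'$ satisfy
$$R_{a'b}=R_{ab}\quad\text{and}\quad P_{a'b}(q,q')>0.$$
Each triple $(R,q,q')$ accounts for at most $\theta$ atypical committees, so there are at most $2^MM^2\theta$ of them.

Let $a$ be typical. Independently of the follower, draw each letter $a_t$ uniformly among the committees $a'$ with $R_{a'b}=R_{ab}$ that keep the word diverse. By Lemma 2 and typicality, such committees exist. For the same reason, given any past, each transition that $P_{ab}$ allows from the current state has probability bounded below by a positive constant.

The follower thus reaches $R_{ab}$ with positive probability. It then stays there and almost surely visits $q_{ab}$ infinitely often. By Fubini's theorem, infinitely many visits have positive probability for some fixed diverse word. Hence $g_v(q_{ab})=0$.

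If $2^{M+1}M^2<\Gamma$, this holds for more than half of all pairs, and symmetry gives a contradiction as in Theorem 4(a). Therefore $2^{M+1}M^2\ge\Gamma=\Theta(n^k)$, which gives the claim. ∎

## VII. Example

Take $F=3$ and $T=30$, the parameters of the second simulation in [3]. As $n$ grows, Corollary 1 and Theorem 5 give the following worst-case requirements.

| Robustness $r$ | Messages kept by Algorithm 1 | States, deterministic | States, randomized and time-invariant |
|---|---|---|---|
| 7 to 36 | 3 | $\Theta(n^3)$ | $\Theta(\log n)$ |
| 37 to 66 | 2 | $\Theta(n^2)$ | $\Theta(\log n)$ |
| 67 to 96 | 1 | $\Theta(n)$ | $\Theta(\log n)$ |
| 97 or more | 0 | $\Theta(1)$ | $\Theta(1)$ |

By comparison, the list formed by SW-MSR over a full window has at least $r$ entries, so it grows with the robustness. The table concerns all admissible graph sequences. A particular known schedule may need less memory.

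## VIII. Conclusion

Under strong $(T,0,r)$-robustness and window $F$-local adversaries, deterministic tracking of a constant binary reference takes $k\log_2n+O(1)$ bits per follower in the worst case. A buffer of $k$ messages also suffices for exponential tracking of real references. Two questions remain open. One is whether the factor $N$ in Theorem 4(c) is necessary. The other is how many states are needed when the reference may change, since the protocol of Theorem 2 decides only once.

## References

[1] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, 2013.

[2] D. Saldaña, A. Prorok, S. Sundaram, M. F. M. Campos, and V. Kumar, "Resilient consensus for time-varying networks of dynamic agents," *American Control Conference*, 2017.

[3] J. Usevitch and D. Panagou, "Resilient leader-follower consensus to arbitrary reference values in time-varying graphs," arXiv:1906.09096.

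[4] L. Yuan and H. Ishii, "Reaching resilient leader-follower consensus in time-varying networks via multi-hop relays," arXiv:2411.09954.

[5] H. Lee and D. Panagou, "Partial resilient leader-follower consensus in time-varying graphs," arXiv:2510.01144.

[6] A. Mitra, J. A. Richards, S. Bagchi, and S. Sundaram, "Distributed state estimation over time-varying graphs: Exploiting the age-of-information," arXiv:2001.07006.

[7] S. Bonomi, G. Farina, and S. Tixeuil, "Reliable broadcast in dynamic networks with locally bounded Byzantine failures," arXiv:1811.01770.

[8] C.-Y. Koo, "Broadcast in radio networks tolerating Byzantine adversarial behavior," *PODC*, 2004.

[9] G. Parzych and J. J. Daymude, "Memory lower bounds and impossibility results for anonymous dynamic broadcast," arXiv:2407.09714.

[10] T. Blanc, G. A. Di Luna, and G. Viglietta, "Computing in anonymous dynamic networks with one-bit communications," arXiv:2607.08358.

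[11] N. Alon, Y. Matias, and M. Szegedy, "The space complexity of approximating the frequency moments," *J. Comput. Syst. Sci.*, 1999.

[12] A. Chakrabarti and S. Kale, "Strong fooling sets for multi-player communication with applications to deterministic estimation of stream statistics," ECCC TR16-111, 2016.

[13] A. Mitra and S. Sundaram, "Secure distributed observers for a class of linear time invariant systems in the presence of Byzantine adversaries," *IEEE CDC*, 2016.

[14] N. Alon, R. Yuster, and U. Zwick, "Color-coding," *J. ACM*, 1995.

## Appendix: Diverse Closed Walks

Theorem 4(a) needs a diverse walk that returns to a prescribed state. Greedy extension does not ensure a return, so we construct a circulation supported on diverse walks.

**Lemma 5.** *Let $\alpha$ and $\beta$ be probability vectors on finite sets $X$ and $Y$, and let $0\le\epsilon\le1/4$. Suppose that some pairs are forbidden, and that the forbidden partners of each element of $X$ or $Y$ have total mass at most $\epsilon$. Then there is a distribution $\gamma$ on the allowed pairs, with marginals $\alpha$ and $\beta$, such that $\gamma(x,y)\le(1+2\epsilon)\alpha(x)\beta(y)$.*

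*Proof.* Put $\lambda=1+2\epsilon$. Form a flow network with capacity $\alpha(x)$ from the source to $x$, capacity $\lambda\alpha(x)\beta(y)$ on each allowed pair, and capacity $\beta(y)$ from $y$ to the sink. A flow of value $1$ gives $\gamma$. By the max-flow min-cut theorem, it suffices to show that every cut has capacity at least $1$.

Let $s$ be the mass of $X$ on the source side of a cut, and $u$ the mass of $Y$ on the sink side. By symmetry, assume $s\le u$. The capacity minus $1$ is at least
$$1-s-u+\lambda s(u-\epsilon).$$
This expression is affine in $s$. At $s=0$ it equals $1-u\ge0$. At $s=u$ it equals $\lambda u^2-(2+\lambda\epsilon)u+1$, which is nonnegative because
$$(2+\lambda\epsilon)^2\le(2+3\epsilon/2)^2\le4+8\epsilon=4\lambda.$$
It is therefore nonnegative for all $s\in[0,u]$. ∎

**Lemma 6.** *Let a finite directed multigraph be an edge-disjoint union of simple cycles, with loops allowed. Label the edges of each cycle by a committee, using different committees of one kind for different cycles. If every vertex lies on at least $8T\theta$ of the cycles, then every vertex starts a periodic infinite walk whose word of labels is diverse.*

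*Proof.* Call a walk diverse if its word is diverse. Let $\deg q$ be the number of cycles through $q$. There are $\deg q$ edges entering $q$, all with distinct labels, and likewise for the edges leaving $q$. Put $\epsilon=1/(4T)$ and $\lambda=1+2\epsilon$, so that $\lambda^T<2$.

For $0\le j\le T+1$, we construct nonnegative weights $\mu_j$ on walks with $j$ edges, supported on diverse walks. For $j\ge1$ and every walk $w$ from $p$ to $q$ with $j-1$ edges, we require
$$\sum_e\mu_j(ew)=\sum_{e'}\mu_j(we')=\mu_{j-1}(w),\tag{3}$$
$$\mu_j(ew)\le\frac{\lambda^{j-1}\mu_{j-1}(w)}{\deg p},\qquad\mu_j(we')\le\frac{\lambda^{j-1}\mu_{j-1}(w)}{\deg q}.\tag{4}$$
Here $e$ ranges over the edges entering $p$, and $e'$ over those leaving $q$. The weights $\mu_0(q)=\deg q$ and $\mu_1\equiv1$ satisfy these conditions.

Suppose that $\mu_j$ has been constructed, with $1\le j\le T$. Every walk with $j+1$ edges has a unique form $ewe'$. If $\mu_{j-1}(w)=0$, give it weight zero. Otherwise, by (3),
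$$\alpha(e)=\frac{\mu_j(ew)}{\mu_{j-1}(w)},\qquad\beta(e')=\frac{\mu_j(we')}{\mu_{j-1}(w)}$$
are probability vectors. Restrict them to their supports, and forbid $(e,e')$ if $ewe'$ is not diverse.

On these supports, $ew$ and $we'$ are diverse. By Lemma 2, each edge has at most $\theta$ forbidden partners. By (4), these have total mass at most $2\theta/(8T\theta)=\epsilon$. Take $\gamma$ from Lemma 5, and set
$$\mu_{j+1}(ewe')=\mu_{j-1}(w)\gamma(e,e').$$
The marginals of $\gamma$ give (3) for $j+1$. Moreover,
$$\mu_{j+1}(ewe')\le\lambda\,\mu_j(ew)\beta(e')\le\frac{\lambda^j\mu_j(ew)}{\deg q}.$$
Together with the symmetric inequality, this gives (4) for $j+1$.

Finally, form an auxiliary digraph whose nodes are the walks with $T$ edges. Each walk with $T+1$ edges is an arc from its first $T$ edges to its last $T$ edges. By (3), $\mu_{T+1}$ is a circulation, so every arc of positive weight lies on a cycle of such arcs. Also by (3), every vertex $q$ of the original multigraph starts a walk of positive $\mu_{T+1}$-weight. Following the corresponding auxiliary cycle forever gives a periodic walk from $q$. All its segments of $T+1$ edges are diverse, so the walk is diverse. ∎
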